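\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Dlpa}{\ensuremath{\mathsf{DL\text{-}PA}}}
\newcommand{\pll}{\mathbin{\|}}
\newcommand{\etest}{?\!\!?}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Rd}{\mathsf{Rd}}
\newcommand{\Wr}{\mathsf{Wr}}
\newcommand{\Val}{\mathsf{V}}
\newcommand{\Var}{\mathbb{P}}
\newcommand{\cw}{\mathrm{cw}}
\newcommand{\size}{\mathrm{size}}

\title{Fresh Variables and Cutwidth in Dynamic Logic of Propositional Assignments with Resource Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many fresh variables it takes to eliminate the separating parallel composition of Boudou, Herzig and Troquard. We consider sequential threads built from value assignments and boolean endogenous tests, started with all variables writable. For every bounded-degree graph describing which pairs of threads share a variable, the worst-case answer for translations of polynomial length is the cutwidth of the graph, up to an additive logarithmic term. The lower bound is unconditional and covers all reduction axioms in which the postcondition occurs positively and outside tests. With one negative occurrence, logarithmically many fresh variables suffice for the same hard programs. Finally, for every $\varepsilon>0$, positive reductions of polynomial length can need $(1-\varepsilon)n$ fresh variables for a parallel step of constant-size STRIPS actions over $n$ variables, while $n+O(1)$ suffice.
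\end{abstract}

\section{Introduction}

A common way to tame a new program operator is to translate it away. Dynamic Logic of Propositional Assignments \Dlpa{} \cite{BHT13} has served twice as the target of such a translation for parallel composition. Herzig, Maris and Vianey eliminated an operator designed for planning \cite{HMV19}. Boudou, Herzig and Troquard eliminated an operator that divides the rights to read and to write variables between two programs \cite{BHT21}. Both translations introduce fresh variables. In the second, each occurrence of $\pll$ costs two copies and four bookkeeping variables for every variable in its scope.

Fresh variables do not affect membership in PSPACE, but each of them doubles the number of valuations. It is also not obvious that they are needed. If $\pi_1$ and $\pi_2$ respect their rights, then every outcome of $\pi_1\pll\pi_2$ is an outcome of $\pi_1;\pi_2$, so no value has to be saved. The only task left to the translation is to discard the executions in which both programs claim the same variable. How much memory does that task take?

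We study this question for compositions $\pi_1\pll\cdots\pll\pi_t$ of sequential threads, started with all variables writable. The threads are built from value assignments and boolean endogenous tests. Put them in a row and count, at each gap, the variables occurring on both sides. The \emph{cutwidth} $\cw$ is the largest such count, for the best row. Suppose that each thread has at most $\Delta$ shared variables. We prove the following.
\begin{enumerate}
\item There is always a translation of linear length with $\cw+\Delta$ fresh variables.
\item For \emph{every} pattern of sharing in which a variable is shared by at most two threads, there are threads of length $2^{O(\Delta)}$ for which a translation of length $\ell$ needs $\cw-\log_2(5\ell)$ fresh variables. If a variable may be shared by a bounded number of threads, the same holds with a constant fraction of $\cw$.
\item These lower bounds extend to all reduction axioms in which the postcondition occurs positively and outside tests. They fail with a single negative occurrence: the same programs then have reduction axioms of polynomial length with logarithmically many fresh variables.
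\item For every $\varepsilon>0$ there are parallel steps of constant-size STRIPS actions over $n$ variables whose positive reductions with $k$ fresh variables have length at least $2^{(1-\varepsilon)n-k}$. So almost one fresh variable per original variable can be needed.
\end{enumerate}

The second item would be easy if a translation had to run the threads one after the other. It does not. It may choose an order depending on the state, return to a thread many times, or bear no resemblance to the threads. It may also use the original variables as a workspace, which can be surprisingly useful \cite{BCKLS14}. Our lower bounds allow all this, and they charge only one symbol for a test, however complex. The proof extracts an order of the threads from each individual execution of the translation.

Section~\ref{sec:threads} recalls the semantics and Section~\ref{sec:reductions} defines reductions. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:negation} treats negation and Section~\ref{sec:planning} treats planning. Section~\ref{sec:conclusion} compares the results with earlier work. A probabilistic construction is deferred to the appendix.

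\section{Threads and Their Sharing Patterns}\label{sec:threads}

We recall the part of \cite{BHT21} that we need. A model $\dia{\Rd,\Wr,\Val}$ consists of the sets of readable, writable and true variables, with $\Wr\subseteq\Rd$. The assignments $+p$ and $-p$ make $p$ true and false, and require $p\in\Wr$. For boolean $\varphi$, the endogenous test $\varphi\etest$ succeeds if $\varphi$ holds in all valuations that agree with $\Val$ on $\Rd$. The operators $;$, $\cup$ and ${}^*$ have their usual meaning.

An execution of $\pi_1\pll\pi_2$ first splits the model into $\dia{\Rd_1,\Wr_1,\Val}$ and $\dia{\Rd_2,\Wr_2,\Val}$, where
\[
\Rd=\Rd_1\cup\Rd_2,\qquad \Wr=\Wr_1\cup\Wr_2,\qquad \Wr_1\cap\Rd_2=\Wr_2\cap\Rd_1=\emptyset .
\]
Each $\pi_i$ runs on its part, and must end with unchanged rights and unchanged values outside $\Wr_i$. The merge then gives the variables of $\Wr_i$ the values computed by $\pi_i$. We write $\sem\pi$ for the relation interpreting $\pi$, $\Var_\pi$ for its set of variables and $|\pi|$ for its length, a variable counting as one symbol. Let $[t]=\{1,\dots,t\}$.

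A \emph{thread} is a program built from $+p$, $-p$ and boolean endogenous tests by $;$, $\cup$ and ${}^*$. A \emph{system} is a parallel composition $\pi=\pi_1\pll\cdots\pll\pi_t$ of threads. Throughout, $P=\Var_\pi$ and $n=|P|$, and
\[
R_\pi=\{(x,y) : x,y\subseteq P \text{ and } \dia{P,P,x}\,\sem\pi\,\dia{P,P,y}\}.
\]

Let $E_i$ be the set of variables of $\pi_i$ that also occur in another thread. The other variables of $\pi_i$ are \emph{private}. The tuple $H=(E_1,\dots,E_t)$ is the \emph{sharing pattern} of $\pi$. In general, a pattern is any tuple of finite sets of variables such that no variable lies in exactly one of them. It has \emph{degree} at most $\Delta$ if $|E_i|\le\Delta$ for all $i$, and \emph{rank} at most $d$ if no variable lies in more than $d$ of the sets. A pattern of rank at most $2$ is a multigraph whose vertices are threads and whose edges are variables.

For $M\subseteq[t]$ let
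\[
\partial M=\Big(\bigcup_{i\in M}E_i\Big)\cap\Big(\bigcup_{i\notin M}E_i\Big).
\]
The \emph{cutwidth} $\cw(H)$ is the minimum, over all orderings of $[t]$, of the maximum of $|\partial M|$ over the initial segments $M$ of the ordering.

\begin{lemma}\label{lem:semantics}
We have $(x,y)\in R_\pi$ if and only if there are pairwise disjoint sets $F_i\subseteq E_i$ and valuations $x=z_0,z_1,\dots,z_t=y$ over $P$ such that, for all $i$,
\[
\dia{W_i,W_i,z_{i-1}}\,\sem{\pi_i}\,\dia{W_i,W_i,z_i},\quad\text{where } W_i=(\Var_{\pi_i}\setminus E_i)\cup F_i .
\]
\end{lemma}
\begin{proof}
In a split of $\dia{W,W,x}$ the sets $\Wr_1,\Wr_2$ partition $W$, and the disjointness conditions force $\Rd_i=\Wr_i$. By induction on its form, a thread started in $\dia{W,W,x}$ keeps its rights, and neither changes nor depends on the values outside $W$. Hence an execution of $\pi$ amounts to a partition of $P$ into $t$ possibly empty parts and an execution of each thread on its part. These executions can equally be performed in sequence.

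An execution of a thread remains possible when its part is enlarged, and when variables not occurring in the thread are removed from its part. This lets us pass from a partition to sets $W_i$ of the stated form and back. \qed
\end{proof}

\begin{example}
The thread $\mathsf{read}(p)=p\etest\cup\lnot p\etest$ changes nothing and succeeds exactly when it owns $p$. When $p$ is writable, $\mathsf{read}(p)\pll\mathsf{read}(p)$ is inexecutable. So in the models that we consider even reading is exclusive.
\end{example}

\section{Reductions}\label{sec:reductions}

The target language \Dlpa{} is interpreted on plain valuations. Its assignments are always executable, and its tests $\psi?$ are those of PDL, for arbitrary \Dlpa{} formulas $\psi$.

A \emph{context} $\chi$ is a \Dlpa{} formula with a placeholder $X$, and $\chi(\varphi)$ is obtained by substituting $\varphi$ for $X$. We call $\chi$ a \emph{reduction} of the system $\pi$ if
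\[
\dia{P,P,x}\models\dia\pi\varphi\quad\text{iff}\quad x\models\chi(\varphi)
\]
for all $x\subseteq P$ and all boolean $\varphi$ over $P$. The variables of $\chi$ outside $P$ are its \emph{fresh variables}. They start out false and need not be restored.

A context is \emph{positive} if it is generated by
\[
\chi ::= X\mid\psi\mid\chi\lor\chi\mid\chi\land\chi\mid\dia\sigma\chi\mid[\sigma]\chi ,
\]
where $\psi$ and $\sigma$ range over the formulas and programs of \Dlpa{} without $X$. Then $\size(\chi)$ is the number of nodes of its syntax tree, programs included, when each such $\psi$ and each test counts as a single node. Clearly $\size(\chi)\le|\chi|$.

A \emph{translation} of $\pi$ is a \Dlpa{} program $\sigma$ such that $\dia\sigma X$ is a reduction. The elimination of $\pll$ in \cite{BHT21} has this form, once the variables encoding the rights are initialised. Lower bounds for positive reductions apply in particular to translations.

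\section{Upper Bound via Marking}\label{sec:upper}

When the threads are run in sequence, we must remember whether a variable has been claimed only between its first and its last potential user.

\begin{theorem}\label{thm:upper}
Every system $\pi$ whose pattern $H$ has degree at most $\Delta$ has a translation of length $O(|\pi|)$ with at most $\cw(H)+\Delta$ fresh variables.
\end{theorem}
\begin{proof}
Number the threads in an optimal order and let $C_i=\partial[i]$, with $C_0=\emptyset$. For each shared variable $p$ the set $\{i:p\in C_i\}$ is an interval, and no point lies in more than $\cw(H)$ of these intervals. Colouring the intervals greedily from left to right, we give each $p$ a \emph{mark} $m_p$ from a pool of $\cw(H)$ fresh variables, so that variables in the same $C_i$ have different marks. From a second pool of $\Delta$ fresh variables, phase $i$ takes one variable $o_p$ for each $p\in E_i$.

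The translation runs the following phases for $i=1,\dots,t$.
\begin{enumerate}
\item For each $p\in E_i$ execute $+o_p\cup-o_p$ and, if $p\in C_{i-1}$, test $\lnot(o_p\land m_p)$.
\item For each $p\in E_i\cap C_i$ give $m_p$ the value of $o_p\lor m_p$ if $p\in C_{i-1}$, and the value of $o_p$ otherwise.
\item Run $\pi_i$ with two changes. Each assignment to $p\in E_i$ is preceded by $o_p?$. Each test $\varphi\etest$ becomes $([\rho]\varphi)?$, where $\rho$ is the sequence of the programs $o_p?\cup(\lnot o_p?;(+p\cup-p))$ for the $p\in E_i$ occurring in $\varphi$.
\end{enumerate}
The treatment of endogenous tests follows \cite{BHT21}. Let $F_i$ be the set of $p\in E_i$ for which phase $i$ makes $o_p$ true. By induction, after phase $i$ the mark of each $p\in C_i$ is true iff $p\in F_1\cup\dots\cup F_i$. So the tests of step~1 succeed iff the $F_i$ are pairwise disjoint. Step~3 simulates $\pi_i$ on the set $W_i$ of Lemma~\ref{lem:semantics}, and correctness follows from that lemma. Phase $i$ has length $O(|\pi_i|)$. \qed
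\end{proof}

\section{Lower Bounds via Cuts}\label{sec:lower}

We first turn a positive reduction into a graph with one path for each pair in $R_\pi$. We then define systems for which every node of that graph determines a cut of the threads. Finally we show that every path meets a large cut, and that few paths can meet it at the same edge.

\subsection{From Reductions to Paths}

The following lemma descends through a context with one input that makes it true and one that makes it false, in the manner of Karchmer and Wigderson \cite{KW90}. Paths may repeat nodes.

\begin{lemma}\label{lem:paths}
Let $\chi$ be a positive reduction of $\pi$ with $k$ fresh variables. There is a directed graph with at most $5\,\size(\chi)\,2^{n+k}$ edges, having a source $\mathsf{in}(x)$ and a sink $\mathsf{out}(x)$ for each $x\subseteq P$, with the following property. One can choose for each $(x,y)\in R_\pi$ a path from $\mathsf{in}(x)$ to $\mathsf{out}(y)$ such that
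\begin{equation}\label{eq:cross}
\text{if the paths of $(x,y)$ and $(x',y')$ share a node, then $(x,y')\in R_\pi$.}
\end{equation}
\end{lemma}
\begin{proof}
For each modality of $\chi$ outside the tests and the formulas $\psi$, take Thompson's automaton for its program \cite{Tho68}. It has one initial state, one final state and at most four transitions per node of the program. Each transition is empty or carries an assignment or a test.

The inner nodes of the graph are the pairs $(q,z)$, where $q$ is an occurrence of a subcontext or an automaton state, and $z$ is a valuation of the $n+k$ variables. The edges are as follows.
\begin{itemize}
\item With $z$ unchanged, a conjunction or disjunction leads to its two arguments, a modality leads to the initial state of its automaton, and the final state leads to the argument of the modality.
\item A transition from $q$ to $q'$ leads from $(q,z)$ to $(q',z')$ if its label relates $z$ to $z'$. There is at most one such $z'$.
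\item $\mathsf{in}(x)$ leads to $(\chi,x)$, and each $(X,z)$ leads to $\mathsf{out}(z\cap P)$.
\end{itemize}
There are at most $(4\,\size(\chi)+1)2^{n+k}$ edges.

For $Y\subseteq 2^P$ let $\varphi_Y$ be a boolean formula over $P$ defining $Y$. For a subcontext $\theta$, call $(\theta,z)$ \emph{$Y$-true} if $z\models\theta(\varphi_Y)$. For a state $q$ of the automaton of $\dia\sigma\theta$ (respectively $[\sigma]\theta$), call $(q,z)$ $Y$-true if some (respectively every) node $(\theta,z')$ reachable from it is $Y$-true. By positivity, being $Y$-true is monotone in $Y$.

Fix $(x,y)\in R_\pi$ and let $Y_x=\{y':(x,y')\notin R_\pi\}$. Call a node \emph{critical} if it is $\{y\}$-true but not $Y_x$-true. The node $(\chi,x)$ is critical because $\chi$ is a reduction. From a critical node of a compound context we reach a critical node of one of its arguments, through critical nodes only:
\begin{itemize}
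\item At a disjunction take a $\{y\}$-true argument. At a conjunction take an argument that is not $Y_x$-true.
\item At $\dia\sigma\theta$ follow a path to a $\{y\}$-true node $(\theta,z')$. All nodes on it are $\{y\}$-true. None is $Y_x$-true, since otherwise the first would be.
\item At $[\sigma]\theta$ follow a path to a node $(\theta,z')$ that is not $Y_x$-true, and argue dually.
\end{itemize}
Nodes of formulas without $X$ are never critical. So we end in a critical node $(X,z)$, and then $z\cap P=y$. Adding $\mathsf{in}(x)$ and $\mathsf{out}(y)$ gives the path.

Property \eqref{eq:cross} is trivial for a shared source or sink. A shared inner node is $\{y'\}$-true and not $Y_x$-true, so $y'\notin Y_x$ by monotonicity. \qed
\end{proof}

We say that a pair \emph{visits} a node or an edge if its chosen path does.

\subsection{Counting Systems}

A \emph{counter} consists of two variables $a,b$. Their values $00,01,11,10$ stand for $0,1,2,3\in\mathbb Z_4$. It is incremented by the thread
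\[
(\lnot a\etest;\lnot b\etest;+b)\cup(\lnot a\etest;b\etest;+a)\cup(a\etest;b\etest;-b)\cup(a\etest;\lnot b\etest;-a).
\]
Let $H=(E_1,\dots,E_t)$ be a pattern. A \emph{menu} for $i$ is a nonempty family $\mathcal M_i$ of sets with union $E_i$. Give thread $i$ one private counter for each $F\in\mathcal M_i$, with increment program $\mathsf{inc}(i,F)$, and put
\[
\pi_i=\bigcup_{F\in\mathcal M_i}\big(\mathsf{read}(F);\mathsf{inc}(i,F)\big).
\]
Here $\mathsf{read}(F)$ is the sequence of all $\mathsf{read}(p)$ with $p\in F$, or $\top\etest$ if $F$ is empty. We call $\pi=\pi_1\pll\cdots\pll\pi_t$ a \emph{counting system}. Each thread picks an item of its menu, claims its variables, and counts modulo $4$ how often it has made that choice.

A \emph{selection} is a tuple $f=(F_1,\dots,F_t)$ of pairwise disjoint sets $F_i\in\mathcal M_i$. Let $x+f$ be the result of incrementing the $t$ corresponding counters in $x$. By Lemma~\ref{lem:semantics},
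\[
R_\pi=\{(x,x+f): x\subseteq P \text{ and $f$ is a selection}\},
\]
and each pair determines its selection. We write $x^i\in\mathbb Z_4^{\mathcal M_i}$ for the vector of counters of thread $i$ in $x$, and $e_F$ for the unit vector of $F$.

The next lemma says that at every node, each thread behaves as if it had either finished or not yet started.

\begin{lemma}\label{lem:cut}
Let $\pi$ be a counting system, with a graph and paths as in Lemma~\ref{lem:paths}. There are sets $L(v)\subseteq[t]$, empty at sources and equal to $[t]$ at sinks, such that any two pairs $(x,y)$ and $(x',y')$ visiting a node $v$ satisfy
\[
x^i=x'^{\,i}\ \text{ for } i\notin L(v),\qquad y^i=y'^{\,i}\ \text{ for } i\in L(v).
\]
\end{lemma}
\begin{proof}
The claim is clear at sources and sinks. At any other node, let $L(v)$ be the set of those $i$ for which $x^i$ is not the same in all pairs $(x,y)$ visiting $v$.

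Let $i\in L(v)$, as witnessed by first components $x_1$ and $x_2$. Let $(x,y)$ be any pair visiting $v$. By \eqref{eq:cross}, both $(x_1,y)$ and $(x_2,y)$ are in $R_\pi$. Thus $y^i=x_1^i+e_F=x_2^i+e_G$ for some $F\ne G$. The vector $x_2^i-x_1^i=e_F-e_G$ determines $F$, because $1\ne-1$ in $\mathbb Z_4$. So $y^i$ does not depend on the pair $(x,y)$. \qed
\end{proof}

\subsection{Every Path Meets a Large Cut}

The sets $L(v)$ need not grow along a path. Going back does not help to avoid large cuts, however. The argument is that of Bienstock and Seymour for graph searching \cite{BS91}.

\begin{lemma}\label{lem:monotone}
If $\emptyset=M_0,M_1,\dots,M_q=[t]$ are subsets of $[t]$ with $|M_j\setminus M_{j-1}|\le1$ for all $j$, then $|\partial M_j|\ge\cw(H)$ for some $j$.
\end{lemma}
\begin{proof}
The function $|\partial M|$ is submodular. Indeed, a variable with set of users $U$ contributes $\mathbf 1[U\cap M\ne\emptyset]+\mathbf 1[U\setminus M\ne\emptyset]-1$ to it, and both indicators are submodular.

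Suppose that there is a counterexample. Among those of the same length, choose one that minimises $\sum_j|\partial M_j|$ and, subject to that, $\sum_j|M_j|$. Fix $j\ge1$. The hypotheses of the lemma are preserved when $M_j$ is replaced by $M_{j-1}\cup M_j$, and also when $M_{j-1}$ is replaced by $M_{j-1}\cap M_j$.

By minimality and the first replacement, $|\partial(M_{j-1}\cup M_j)|\ge|\partial M_j|$. Submodularity gives $|\partial(M_{j-1}\cap M_j)|\le|\partial M_{j-1}|$. By minimality and the second replacement, $M_{j-1}\subseteq M_j$. So the $M_j$ are the initial segments of an ordering, which contradicts the definition of $\cw(H)$. \qed
\end{proof}

Call a set $\mathcal S$ of selections \emph{$M$-exchangeable} if, for all $f,f'\in\mathcal S$, the tuple that agrees with $f$ on $M$ and with $f'$ outside $M$ is a selection.

\begin{lemma}\label{lem:main}
Let $\pi$ be a counting system with pattern $H$, and let $\mu$ be a probability distribution on its selections. Suppose that $\mu(\mathcal S)\le\beta$ whenever $\mathcal S$ is $M$-exchangeable for some $M$ with $|\partial M|\ge\cw(H)$. Then every positive reduction $\chi$ of $\pi$ with $k$ fresh variables satisfies $5\,\size(\chi)\,2^k\ge1/\beta$.
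\end{lemma}
\begin{proof}
Take the graph, the paths and the sets $L(v)$ of Lemmas~\ref{lem:paths} and~\ref{lem:cut}. For an edge $e=(u,v)$ let $\mathcal S_e$ be the set of selections of the pairs visiting $e$. Say that $M$ \emph{lies on} $e$ if
\[
L(u)\cap L(v)\subseteq M\subseteq L(u)\cup L(v).
\]
Let $(x,y)$ and $(x',y')$ visit $e$, with selections $f$ and $f'$. By \eqref{eq:cross}, $(x,y')\in R_\pi$. We make two observations.

(a) \emph{If $f=f'$ then the two pairs are equal.} Shared variables never change, so $x$, $y'$ and $x'$ agree on them. For $i\notin L(u)$ we have $x^i=x'^{\,i}$. For $i\in L(u)$ we have $y^i=y'^{\,i}$, and hence $x^i=x'^{\,i}$ because $f=f'$.

(b) \emph{If $M$ lies on $e$ then $\mathcal S_e$ is $M$-exchangeable.} By Lemma~\ref{lem:cut} at $u$, the selection of $(x,y')$ agrees with $f$ on $L(u)$ and with $f'$ elsewhere. Suppose that $i$ belongs to exactly one of $M$ and $L(u)$. Then it belongs to exactly one of $L(u)$ and $L(v)$. So both $x^i=x'^{\,i}$ and $y^i=y'^{\,i}$, and $f$ and $f'$ agree at $i$. Hence the selection of $(x,y')$ also agrees with $f$ on $M$ and with $f'$ elsewhere.

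Call $e$ \emph{wide} if some $M$ with $|\partial M|\ge\cw(H)$ lies on it. Every chosen path has a wide edge. To see this, list the sets $L(v)$ along the path. At each edge $(u,v)$, pass from $L(u)$ to $L(u)\cap L(v)$ and then add the elements of $L(v)\setminus L(u)$ one at a time. Every set in the resulting list lies on an edge of the path, and Lemma~\ref{lem:monotone} applies to the list.

Give the pair $(x,x+f)$ the weight $\mu(f)$. The total weight is $2^n$. By (a) and (b), the pairs visiting a wide edge $e$ have total weight $\mu(\mathcal S_e)\le\beta$. Therefore $2^n\le 5\,\size(\chi)\,2^{n+k}\beta$. \qed
\end{proof}

\subsection{Drinking and Dining Philosophers}

Let $\mathsf{drink}(H)$ be the counting system with menus $\mathcal M_i=2^{E_i}$. As with the drinking philosophers of Chandy and Misra \cite{CM84}, a thread may ask for any subset of the resources within its reach. For degree at most $\Delta$, each thread has length $2^{O(\Delta)}$.

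\begin{theorem}\label{thm:drink}
Let $H$ have rank at most $d$, where $d\ge2$. Every positive reduction $\chi$ of $\mathsf{drink}(H)$ with $k$ fresh variables satisfies
\[
5\,\size(\chi)\,2^k\ \ge\ \Big(\frac d{d-1}\Big)^{\cw(H)} .
\]
In particular, $k\ge\cw(H)-\log_2(5\,\size(\chi))$ when $d=2$.
\end{theorem}
\begin{proof}
Let $\mu$ give each shared variable to one of its users, uniformly and independently. Let $\mathcal S$ be $M$-exchangeable. We may assume that it is contained in the support of $\mu$.

No variable can have its owner in $M$ under some $f\in\mathcal S$ and outside $M$ under some $f'\in\mathcal S$, because the exchanged tuple would claim it twice. So each $p\in\partial M$ has its owner on the same side throughout $\mathcal S$. As $p$ has users on both sides, that side has probability at most $1-1/d$. Thus $\mu(\mathcal S)\le(1-1/d)^{|\partial M|}$, and Lemma~\ref{lem:main} applies. \qed
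\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:drink} answer our question for graphs.

\begin{corollary}
Fix $\Delta$, and let $G$ be any multigraph with $t$ vertices, no loops and degree at most $\Delta$. Every system with pattern $G$ has a translation of linear length with at most $\cw(G)+\Delta$ fresh variables. The system $\mathsf{drink}(G)$ has length $O(t)$, and its positive reductions of length at most $t^a$ have at least $\cw(G)-a\log_2t-3$ fresh variables.
\end{corollary}

Up to a constant factor, two choices per thread are enough. Let $\mathsf{dine}(H)$ be the counting system with menus $\{\emptyset,E_i\}$. Like Dijkstra's philosophers \cite{Dij71}, a thread either thinks, or takes all its forks and \emph{eats}.

\begin{theorem}\label{thm:dine}
For all $\Delta\ge1$ and $d\ge2$ there is $\gamma>0$ such that the following holds. If $H$ has degree at most $\Delta$ and rank at most $d$, then every positive reduction $\chi$ of $\mathsf{dine}(H)$ has at least $\gamma\,\cw(H)-\log_2(5\,\size(\chi))$ fresh variables.
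\end{theorem}
\begin{proof}
Call two threads neighbours if they share a variable. A thread has at most $b=\Delta(d-1)$ neighbours. To define $\mu$, let every thread toss a fair coin and eat iff it has heads and all its neighbours have tails. Each thread eats with probability at least $2^{-b-1}$.

Let $\mathcal S$ be $M$-exchangeable. Each $p\in\partial M$ has a user in $M$ and a user outside $M$, and one of the two never eats in $\mathcal S$. So at least $|\partial M|/\Delta$ threads never eat in $\mathcal S$. Among them we greedily choose a fraction at least $1/(b^2+1)$ at pairwise distance at least $3$. Whether these threads eat depends on disjoint sets of coins. Hence
\[
\mu(\mathcal S)\le(1-2^{-b-1})^{|\partial M|/(\Delta(b^2+1))},
\]
and Lemma~\ref{lem:main} applies. \qed
\end{proof}

\begin{example}\label{ex:graphs}
Consider translations of polynomial length for $t$ drinking or dining philosophers. On a ring, four fresh variables suffice. On a square grid, $\Theta(\sqrt t)$ are necessary and sufficient. There are cubic graphs in which every bisection cuts $\Omega(t)$ edges \cite{Bol88}, and on these the number is $\Theta(t)=\Theta(n)$.
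\end{example}

\section{Short Reductions via Negation}\label{sec:negation}

As $\dia\pi\varphi$ is monotone in $\varphi$, positivity may look like a harmless restriction. In fact it is essential. With negation, a reduction can count executions by a Fourier transform, without following any of them. We first remove sharing from a list of formulas, by the familiar device of storing the index of the formula to be evaluated.

\begin{lemma}\label{lem:unshare}
Let $\theta_1,\dots,\theta_N$ be contexts over $P$ such that $\theta_1=X$, $\theta_2=\lnot X$, and $\theta_3,\dots,\theta_\ell$ are boolean formulas. Suppose that each later $\theta_j$ is $\theta_a\lor\theta_b$, $\theta_a\land\theta_b$ or $\dia{\pm p}\theta_a$, with $a,b<j$. Then there is a context $\chi$ with $O(\log N)$ fresh variables such that $\chi(\varphi)$ is equivalent to $\theta_N(\varphi)$ for all $\varphi$ over $P$. It has length $O(N\log N+\sum_{j\le\ell}|\theta_j|)$ and contains $X$ twice, once negated.
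\end{lemma}
\begin{proof}
Let the fresh variables hold an index $I\in[N]$. Put $\Theta_\ell=\bigvee_{j\le\ell}(I{=}j\land\theta_j)$. For $j>\ell$ let $\rho_j$ be $(I{:=}a)\cup(I{:=}b)$ if $\theta_j$ is a disjunction or a conjunction, and $\pm p;I{:=}a$ otherwise. Let
\[
\sigma_j=(I{\ne}j)?\cup\big((I{=}j)?;\rho_j\big).
\]
Put $\Theta_j=[\sigma_j]\Theta_{j-1}$ if $\theta_j$ is a conjunction, and $\Theta_j=\dia{\sigma_j}\Theta_{j-1}$ otherwise. By induction on $j$, at every valuation with $I=a\le j$ the formula $\Theta_j(\varphi)$ has the truth value of $\theta_a(\varphi)$. Take $\chi=\dia{I{:=}N}\Theta_N$. \qed
\end{proof}

\begin{theorem}\label{thm:negation}
Every counting system $\pi$ has a reduction of length polynomial in $|\pi|$ with $O(\log|\pi|)$ fresh variables, in which $X$ occurs once positively and once negatively.
\end{theorem}
\begin{proof}
Let $\pi$ have $m$ counters, and view selections as $0$--$1$ vectors in $\mathbb Z_4^m$. Let $g(x)\in\{0,1\}$ be the truth value of $X$ at $x$. Let $h(x)$ be $1$ if the vector of counters of $x$ is $-f$ for a selection $f$, and $0$ otherwise. A boolean formula of length $O(m^2)$ defines $h$. The number of $R_\pi$-successors of $x$ satisfying $X$ is
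\[
\sum_f g(x+f)=(g*h)(x),
\]
where the convolution is over $\mathbb Z_4^m$ and the shared variables are parameters.

For a counter $c$ with value $x_c$ and a function $u$ on valuations, define
\[
(T_cu)(x)=\sum_{a\in\mathbb Z_4}\mathrm i^{\,a x_c}\,u(x[c:=a]),\qquad\text{where } \mathrm i^2=-1 .
\]
Let $T$ be the composition of all the $T_c$, and define $\overline T$ in the same way with $-\mathrm i$. The convolution theorem gives $\overline T(Tg\cdot Th)=4^m(g*h)$.

The left-hand side is computed in $3m+1$ stages, on Gaussian integers of $O(m)$ bits. In a stage for the counter $c$, the bits of the result at $x$ are computed by a circuit of polynomial size from $x_c$ and the bits of the previous result at the four valuations $x[c:=a]$. Each of these valuations is reached by two assignments. The pointwise product and the final comparison with zero also have circuits of polynomial size.

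List a context for each gate and one for its negation. Negations can be pushed down to the inputs, because $\lnot\dia{\pm p}\theta$ is equivalent to $\dia{\pm p}\lnot\theta$ in \Dlpa. We obtain a list of polynomial length as in Lemma~\ref{lem:unshare} whose last member expresses $(g*h)(x)\ne0$. That lemma gives the reduction. \qed
\end{proof}

On the cubic graphs of Example~\ref{ex:graphs}, one negation thus lowers the number of fresh variables from $\Theta(n)$ to $O(\log n)$.

\section{Steps of Parallel Plans}\label{sec:planning}

In a counting system most variables belong to counters, so the cutwidth is a small fraction of $n$. We now show that the number of fresh variables can come arbitrarily close to $n$, for a program that arises in planning.

A \emph{STRIPS action} is a sequence of endogenous tests of literals followed by a sequence of assignments. Its \emph{width} is its number of variables. For a finite set $\mathcal A$ of actions let $\mathsf{step}(\mathcal A)$ be the parallel composition of the threads $\alpha\cup\top\etest$, for $\alpha\in\mathcal A$. By Lemma~\ref{lem:semantics} it executes any set of applicable actions with pairwise disjoint sets of variables. If all widths are at most $c$, then Theorem~\ref{thm:upper} gives a translation of linear length with at most $n+c$ fresh variables.

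For the lower bound, let $Z$ be a set of $N=mc$ variables. A \emph{table} gives, for each $j\in[m]$ and $i\in[K]$, sets $S_{j,i}\subseteq F_{j,i}\subseteq Z$ with $|F_{j,i}|=c$. A vector $w\in[K]^m$ is \emph{exact} if the sets $F_{j,w_j}$ partition $Z$. We then put $S(w)=\bigcup_jS_{j,w_j}$. Let $D$ be the set of all $S(w)$ with $w$ exact. We write $\oplus$ for symmetric difference. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:table}
For each $0<\delta<1/2$ there are $c\ge1/\delta$ and $K$ such that, for all large $m$, some table has the following two properties.
\begin{enumerate}
\item $|D|\ge2^{(1-10\delta)N}$.
\item If $A,B\subseteq2^Z$ and $a\oplus b\in D$ for all $a\in A$ and $b\in B$, then $\min(|A|,|B|)\le4\cdot2^{14\delta N}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:planning}
For every $0<\varepsilon<1$ there is a constant $C$ such that, for infinitely many $n$, there is a set $\mathcal A$ of at most $Cn$ STRIPS actions of width at most $C$ over $n$ variables with the following property. Every positive reduction $\chi$ of $\mathsf{step}(\mathcal A)$ with $k$ fresh variables satisfies $\size(\chi)\ge2^{(1-\varepsilon)n-k}$.
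\end{theorem}
\begin{proof}
Take the table of Lemma~\ref{lem:table} for $\delta=\varepsilon/41$. Add a set $\Gamma=\{g_1,\dots,g_m\}$ of variables, so that $n=N+m\le(1+\delta)N$. There is one action for each $j$, each $i$ and each valuation of $F_{j,i}$. It tests that valuation and $\lnot g_j$, makes $g_j$ true, and reverses the values of $S_{j,i}$. These are $mK2^c$ actions of width $c+1$.

A step that turns all of $\Gamma$ from false to true uses exactly one action for each $j$, and their sets $F_{j,i}$ are disjoint. So for $a,b\subseteq Z$ the step relates $a$ to $b\cup\Gamma$ iff $a\oplus b\in D$. We consider only these $2^N|D|$ pairs, with their paths from Lemma~\ref{lem:paths}.

What remains is the argument of Mehlhorn and Pippenger \cite{Meh79,Pip80}. Let $s=4\cdot2^{14\delta N}$. Let $A(v)$ and $B(v)$ collect the $a$ and the $b$ of the pairs visiting $v$. By \eqref{eq:cross} and Lemma~\ref{lem:table}, one of these two sets has at most $s$ elements. On a given path, let $u$ be the last node before the sink with $|A(u)|\le s$. It exists because the source qualifies. The next node $v$ is the sink or has $|A(v)|>s$, so $|B(v)|\le s$. Thus every path has an edge visited by at most $s^2$ pairs, and
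\[
5\,\size(\chi)\,2^{n+k}\ \ge\ 2^N|D|/s^2\ \ge\ 2^{(2-38\delta)N}/16 .
\]
Hence $80\,\size(\chi)\,2^k\ge2^{(1-39\delta)N}\ge2^{(1-40\delta)n}$. The claim follows for large $m$. \qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

For threads that share variables along a graph of bounded degree, we have determined the worst-case number of fresh variables in a positive reduction of polynomial length. It is the cutwidth, up to an additive logarithmic term. The cost comes from excluding races, since the shared variables of our philosophers are never assigned. Boudou, Herzig and Troquard recommend their logic for parallel planning because its semantics excludes interference \cite{BHT21}. Theorem~\ref{thm:planning} measures what a sequential program must pay for the same guarantee.

The translations of \cite{HMV19,BHT21} come without lower bounds on fresh variables. Planning languages have been compared through compilation schemes \cite{Neb00}, and nondeterministic action languages through their succinctness \cite{SNZ21}. Those comparisons ask whether a polynomial translation exists, whereas we count the variables that it must add.

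The closest results about width come from decision diagrams. Linear arrangements of small width give small ordered diagrams \cite{Ber91}, and Theorem~\ref{thm:upper} rests on the same idea. Razgon \cite{Raz16} and Amarilli, Capelli, Monet and Senellart \cite{ACMS20} prove lower bounds exponential in pathwidth for nondeterministic read-once branching programs computing monotone CNFs of bounded arity and degree. The estimate in Theorem~\ref{thm:dine} is of the same kind as theirs. In that work the read-once restriction supplies an order on each computation. Our reductions obey no such restriction, and the order has to be recovered by Lemmas~\ref{lem:cut} and~\ref{lem:monotone}. Moreover, our bound must exceed the $2^n$ states that the original variables provide for free.

The graph of Lemma~\ref{lem:paths} plays the role of a monotone circuit for a system of boolean sums; see \cite{JS13} for a survey. Dense circulant matrices without large all-one submatrices are a known source of lower bounds there \cite{GS11}. Lemma~\ref{lem:table} obtains matrices of this kind from exact covers by linearly many sets of constant size. It is also known that cancellation can beat monotone computation of matrices \cite{FGJKKK16}. Theorem~\ref{thm:negation} shows that such a gain fits into a short formula with few fresh variables.

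Two questions remain open. For patterns of rank three or more, our bounds differ by a factor depending on the rank. And we have no lower bound for reductions with negation: the proof of Theorem~\ref{thm:negation} uses the group structure of the counters, and we do not know how far it extends to other systems.

\appendix
\section{Appendix: Construction of the Table}

We prove Lemma~\ref{lem:table}. Put $r=\lceil8/\delta^2\rceil$ and $\ell=r^2$, so that $\delta^2\ell\ge8r$. Choose $c$ with $(\ell+2)^\ell\le2^{\delta c}$; in particular $\delta c\ge1$. Let $K=\lfloor(2^{1-\delta}e)^c\rfloor$, so that
\[
(2^{1-2\delta}e)^c\le K\le(2^{1-\delta}e)^c\le8^c .
\]
Choose the entries of the table independently. Each $F_{j,i}$ is a uniform $c$-subset of $Z$, and $S_{j,i}$ is a uniform subset of $F_{j,i}$. Let $\kappa=eN4^c$, and let $m\ge2$ be so large that $\kappa^\ell\le2^{\delta N}$.

\paragraph{Sequences of exact vectors.}
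The probability that $u\le m$ independent uniform $c$-sets partition a given set of $uc$ variables is
\[
\frac{(uc)!}{\big(N(N-1)\cdots(N-c+1)\big)^u}\ \le\ \kappa\Big(\frac u{em}\Big)^{uc},
\]
with $0^0=1$. Here we used $q!\le eq(q/e)^q$ for $q\ge1$, and $(1-1/m)^{uc}\ge4^{-c}$. For $u=m$ the same probability is at least $N!/N^N\ge e^{-N}$.

Consider a sequence $w^1,\dots,w^\ell\in[K]^m$. Position $j$ is \emph{new} in $w^h$ if $w^h_j\notin\{w^1_j,\dots,w^{h-1}_j\}$. Let $u_h$ be the number of new positions of $w^h$. Then $\sum_hu_h$ is the number of distinct pairs $(j,w^h_j)$. The \emph{shape} of the sequence records, for all $h$ and $j$, the least $h'$ with $w^{h'}_j=w^h_j$. There are at most $\ell^{\ell m}\le2^{\delta N}$ shapes. A shape determines the $u_h$, and at most $\prod_hK^{u_h}$ sequences have it.

Reveal the table entries in the order of their first use. For $w^h$ to be exact, its old sets must be disjoint and its new sets must partition their complement. So the expected number of sequences of exact vectors of a given shape is at most
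\begin{equation}\label{eq:free}
2^{\delta N}\prod_h\big(2^{1-\delta}u_h/m\big)^{cu_h}.
\end{equation}
If the sets $S(w^h)$ are prescribed too, each new position contributes a further factor $2^{-c}$. The expected number is then at most
\begin{equation}\label{eq:fixed}
2^{\delta N}\,2^{-\delta c\sum_hu_h}.
\end{equation}

\paragraph{Choice of the table.}
Consider the following two events.
\begin{itemize}
\item[(B1)] There are $a_1,\dots,a_r,b_1,\dots,b_r\subseteq Z$ and exact vectors $w^{gh}$, for $g,h\in[r]$, with $S(w^{gh})=a_g\oplus b_h$ and with at least $\delta\ell m$ distinct pairs $(j,w^{gh}_j)$.
\item[(B2)] There is a sequence of $\ell$ exact vectors with $\delta m\le u_h\le m/2$ for all $h\ge2$.
\end{itemize}
Summing \eqref{eq:fixed} over shapes and over the $a_g,b_h$, the event (B1) has probability at most $2^{(2r+2\delta-\delta^2\ell)N}\le2^{-5N}$. Summing \eqref{eq:free} over shapes, the event (B2) has probability at most $2^{(2\delta+1-\delta^2(\ell-1))N}\le2^{-5N}$.

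The number of exact vectors has expectation at least $K^me^{-N}\ge2^{(1-2\delta)N}$, and it never exceeds $K^m\le2^{3N}$. The two events therefore contribute at most $1$ to this expectation. So some table avoids both events and has at least $2^{(1-3\delta)N}$ exact vectors, provided that $m$ is large. Fix such a table and put
\[
\Lambda=2^{7\delta N}\ \ge\ (\ell+2)^mK^{2\delta m}.
\]

\paragraph{First property.}
Given fewer than $\ell$ vectors, at most $\ell^mK^{\delta m}\le\Lambda$ vectors have fewer than $\delta m$ new positions with respect to them. So any set of more than $\Lambda$ vectors contains a sequence of length $\ell$ with $u_h\ge\delta m$ for all $h$. This has two consequences.
\begin{itemize}
\item[(i)] At most $\Lambda$ exact vectors have the same set $S(w)$. Otherwise (B1) holds, with all $a_g$ equal to that set and all $b_h$ empty.
\item[(ii)] At most $\Lambda$ exact vectors have prescribed entries on a given set of at least $m/2$ positions. Otherwise (B2) holds.
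\end{itemize}
By (i), $|D|\ge2^{(1-3\delta)N}/\Lambda=2^{(1-10\delta)N}$.

\paragraph{Second property.}
Let $A$ and $B$ be nonempty sets as in the lemma. For each $(a,b)\in A\times B$ fix an exact vector $w(a,b)$ with $S(w(a,b))=a\oplus b$. Draw $a_1,\dots,a_r\in A$ and $b_1,\dots,b_r\in B$ uniformly and independently, and write $w(a_g,b_h)$ in cell $(g,h)$ of an $r\times r$ grid. Position $j$ is \emph{lonely} in a cell if no other cell has the same entry at position $j$.

As (B1) fails, the cells have fewer than $\delta\ell m$ lonely positions in total. By symmetry, cell $(1,1)$ has fewer than $\delta m$ in expectation. By averaging and Markov's inequality, we can fix $a_2,\dots,a_r,b_2,\dots,b_r$ so that at least half of the pairs $(a_1,b_1)\in A\times B$ give cell $(1,1)$ at most $2\delta m$ lonely positions. Call these pairs \emph{good}.

For a good pair, let $J$ be the set of positions that are lonely in cell $(1,1)$, or at which its entry recurs in a cell outside the first column. Those cells do not depend on $b_1$. So, given $a_1$, the restriction of $w(a_1,b_1)$ to $J$ is determined by two pieces of data. The first says for each position whether it is outside $J$, lonely, or copied from a named cell. The second lists the lonely entries. This leaves at most $(\ell+2)^mK^{2\delta m}\le\Lambda$ possibilities.

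If $|J|\ge m/2$, each possibility has at most $\Lambda$ exact extensions by (ii). An extension $w$ determines $b_1=a_1\oplus S(w)$. So at most $|A|\Lambda^2$ good pairs have $|J|\ge m/2$.

At every position outside $J$, the entry of cell $(1,1)$ recurs in a cell $(g,1)$ with $g\ge2$. Those cells do not depend on $a_1$. The same count shows that at most $|B|\Lambda^2$ good pairs have $|J|<m/2$. Therefore
\[
|A|\,|B|/2\le(|A|+|B|)\Lambda^2,
\]
and $\min(|A|,|B|)\le4\Lambda^2=4\cdot2^{14\delta N}$. \qed

\begin{thebibliography}{99}

\bibitem{ACMS20} A.~Amarilli, F.~Capelli, M.~Monet, P.~Senellart. Connecting knowledge compilation classes and width parameters. \emph{Theory of Computing Systems} 64, 2020.

\bibitem{BHT13} P.~Balbiani, A.~Herzig, N.~Troquard. Dynamic logic of propositional assignments: a well-behaved variant of PDL. \emph{LICS}, 2013.

\bibitem{Ber91} C.~L. Berman. Circuit width, register allocation, and ordered binary decision diagrams. \emph{IEEE Transactions on Computer-Aided Design} 10, 1991.

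\bibitem{BS91} D.~Bienstock, P.~Seymour. Monotonicity in graph searching. \emph{Journal of Algorithms} 12, 1991.

\bibitem{Bol88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics} 9, 1988.

\bibitem{BHT21} J.~Boudou, A.~Herzig, N.~Troquard. Resource separation in dynamic logic of propositional assignments. arXiv:2104.14884, 2021.

\bibitem{BCKLS14} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, F.~Speelman. Computing with a full memory: catalytic space. \emph{STOC}, 2014.

\bibitem{CM84} K.~M. Chandy, J.~Misra. The drinking philosophers problem. \emph{ACM Transactions on Programming Languages and Systems} 6, 1984.

\bibitem{Dij71} E.~W. Dijkstra. Hierarchical ordering of sequential processes. \emph{Acta Informatica} 1, 1971.

\bibitem{FGJKKK16} M.~Find, M.~G\"o\"os, M.~J\"arvisalo, P.~Kaski, M.~Koivisto, J.~H. Korhonen. Separating OR, SUM, and XOR circuits. arXiv:1304.0513, 2013.

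\bibitem{GS11} M.~I. Grinchuk, I.~S. Sergeev. Thin circulant matrices and lower bounds on the complexity of some Boolean operators (in Russian). \emph{Diskretnyi Analiz i Issledovanie Operatsii} 18(5), 2011.

\bibitem{HMV19} A.~Herzig, F.~Maris, J.~Vianey. Dynamic logic of parallel propositional assignments and its applications to planning. \emph{IJCAI}, 2019.

\bibitem{JS13} S.~Jukna, I.~Sergeev. Complexity of linear Boolean operators. \emph{Foundations and Trends in Theoretical Computer Science} 9(1), 2013.

\bibitem{KW90} M.~Karchmer, A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM Journal on Discrete Mathematics} 3, 1990.

\bibitem{Meh79} K.~Mehlhorn. Some remarks on Boolean sums. \emph{Acta Informatica} 12, 1979.

\bibitem{Neb00} B.~Nebel. On the compilability and expressive power of propositional planning formalisms. \emph{Journal of Artificial Intelligence Research} 12, 2000.

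\bibitem{Pip80} N.~Pippenger. On another Boolean matrix. \emph{Theoretical Computer Science} 11, 1980.

\bibitem{Raz16} I.~Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. \emph{Algorithmica} 75, 2016.

\bibitem{SNZ21} S.~Scheck, A.~Niveau, B.~Zanuttini. Knowledge compilation for nondeterministic action languages. \emph{ICAPS}, 2021.

\bibitem{Tho68} K.~Thompson. Regular expression search algorithm. \emph{Communications of the ACM} 11, 1968.

\end{thebibliography}

\end{document}
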